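# Regularization of Linear Copositive Programming Problems via Immobile Indices: A Short Proof Based on Support Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Kostyukova and Tchemisova states that, given finitely many immobile indices of a linear copositive problem, the constraints indexed by an explicit neighborhood of their convex hull can be replaced by finitely many linear inequalities. We prove this theorem by one pass of subtractions and a difference of squares, with no minimization or differentiation. The same lemma, combined with one separation argument, justifies the three regularization algorithms that these authors built on the theorem. Provided that the auxiliary problems are solved exactly and the new indices satisfy their support condition, which can always be met, each algorithm terminates. It either detects infeasibility or returns a regularized problem and data that determine the minimal face.

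## 1. Introduction

In linear *copositive programming* (CoP), a linear function is minimized subject to the requirement that an affine matrix function define a quadratic form that is non-negative on the non-negative orthant. Many hard problems can be written in this way; see the surveys [1,2].

The usual optimality and duality theorems for CoP assume the Slater condition. When it fails, one looks for a *regularization*, that is, an equivalent description of the feasible set that satisfies a condition of the Slater type. For general cones, this is achieved by the facial reduction of Borwein and Wolkowicz [3]; see also Waki and Muramatsu [4].

A more explicit approach to CoP was developed in [5–9]. It uses *immobile indices*, the indices of those constraints that no feasible point satisfies strictly. Its basis is the representation theorem [9, Theorem 1], restated below as Theorem 1. From it, Kostyukova and Tchemisova derive in [9] three finite regularization algorithms, RLCoP-1, RLCoP-2, and RLCoP-3, which need no feasibility assumption.

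For the proof of the representation theorem, [9] refers to [7]. The argument in [7, Proposition 1 and Theorem 1] is the simplest earlier one known to us. It examines the supports of the points in a closed neighborhood of a polytope, takes a global minimizer of the quadratic form on the simplex, constructs a feasible line through it, and differentiates along that line. A precursor with an unspecified radius is [6, Lemma 1].

In this paper, we give a direct proof. From an arbitrary non-negative vector, we subtract each immobile index in turn, as far as non-negativity permits. This cannot increase the quadratic form. The remainder has so many zero entries that it either vanishes or, after normalization, lies outside the deleted neighborhood. The same observation yields short proofs of the termination and correctness of the algorithms, and of the results of [9] on vertices and on the minimal face.

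The ingredients have precedents. Subtraction of one immobile index from another, with the corresponding expansion of the quadratic form, is the step of the procedure DAM in [6]. A similar step is applied to zeros in the proof of [7, Theorem 2]. The estimate in our Lemma 3 is the first part of the proof of [7, Proposition 1]. Zeros of minimal support were studied by Hildebrand [10]. Discarding the supports that contain the support of a vector $u$ with $Du\ge0$ is also the principle behind Dickinson's copositivity certificates [11], to which Lemma 2(a) is closely related. The minimal face of a single copositive matrix was described through its zeros by Dickinson and Hildebrand [12]. Our contribution is to apply the subtraction once, to an arbitrary vector, and to derive all the results above from that single step.

The paper has the following structure. Section 2 states the problem and contains the complete proof of the representation theorem. Section 3 establishes three properties of finite index sets. Section 4 uses them to justify the algorithms and compares the proofs with the earlier ones. Section 5 concludes.

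## 2. Problem Statement, Notation, and the Representation Theorem

Let $p>1$ and $P:=\{1,\dots,p\}$. We write $e_k$, $k\in P$, for the unit vectors of $\mathbb R^p$, $\mathbf e$ for their sum, and $\mathcal S^p$ for the space of symmetric $p\times p$ matrices. Vector inequalities are componentwise. Put

$$T:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\},\qquad \mathcal{COP}^p:=\{D\in\mathcal S^p: t^\top Dt\ge0\ \ \forall t\in T\}.$$

Given $c\in\mathbb R^n$ and $A_0,\dots,A_n\in\mathcal S^p$, we study the problem

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^nx_jA_j\in\mathcal{COP}^p, \tag{1}$$

whose feasible set is denoted by $X$. For $z=(y,y_0)\in\mathbb R^{n+1}$, let

$$\mathcal B(z):=y_0A_0+\sum_{j=1}^ny_jA_j,\qquad \mathcal Z:=\{z: y_0\ge0,\ \mathcal B(z)\in\mathcal{COP}^p\}.$$

Thus $x\in X$ if and only if $(x,1)\in\mathcal Z$. The sets of *normalized immobile indices* of $X\neq\emptyset$ and of $\mathcal Z$ are

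$$T_{im}(X):=\{t\in T: t^\top\mathcal A(x)t=0\ \forall x\in X\},\qquad T_{im}(\mathcal Z):=\{t\in T: t^\top\mathcal B(z)t=0\ \forall z\in\mathcal Z\}.$$

The *support* of $t\in\mathbb R^p_+$ is $P_+(t):=\{k\in P:t_k>0\}$. For a finite non-empty set $W\subset T$, define as in [9]

$$\begin{aligned}
\sigma(W)&:=\min\{\tau_k:\ \tau\in W,\ k\in P_+(\tau)\}>0,\\
\Omega(W)&:=\{t\in T:\ \|t-u\|_1\ge\sigma(W)\ \ \forall u\in\operatorname{conv}W\},\\
\mathcal X(W)&:=\{x:\ \mathcal A(x)\tau\ge0\ \forall\tau\in W;\ \ t^\top\mathcal A(x)t\ge0\ \forall t\in\Omega(W)\},\\
\mathcal Z(W)&:=\{z:\ y_0\ge0;\ \ \mathcal B(z)\tau\ge0\ \forall\tau\in W;\ \ t^\top\mathcal B(z)t\ge0\ \forall t\in\Omega(W)\}.
\end{aligned}$$

We also need the *reduced index set*

$$\Gamma(W):=\{t\in T:\ \text{for each }\tau\in W\text{ there is }k\in P\text{ with }t_k=0<\tau_k\}.$$

It is a union of faces of the simplex $T$, and hence is compact (possibly empty). By convention, $\Gamma(\emptyset)=\Omega(\emptyset)=T$.

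The first lemma is classical; see [10, Lemma 2.6].

**Lemma 1.** *If $D\in\mathcal{COP}^p$, $\tau\in T$, and $\tau^\top D\tau=0$, then $D\tau\ge0$.*

**Proof.** For $k\in P$ and $\varepsilon>0$, we have $0\le\varepsilon^{-1}(\tau+\varepsilon e_k)^\top D(\tau+\varepsilon e_k)=2e_k^\top D\tau+\varepsilon D_{kk}$. Let $\varepsilon\to0$. $\square$

**Lemma 2.** *Let $W=\{\tau(1),\dots,\tau(r)\}\subset T$, and let $D\in\mathcal S^p$ satisfy $D\tau\ge0$ for all $\tau\in W$.*

*(a) If $t^\top Dt\ge0$ on $\Gamma(W)$, then $D\in\mathcal{COP}^p$.*

*(b) If $t^\top Dt>0$ on $\Gamma(W)$, then $t^\top Dt>0$ on $T\setminus\operatorname{conv}W$.*

**Proof.** Start from any $t\in T$ and, for $i=1,\dots,r$ in turn, subtract the largest multiple $\theta_i\tau(i)$, $\theta_i\ge0$, that leaves the vector non-negative. Step $i$ leaves a zero at some position in $P_+(\tau(i))$, and later steps preserve this zero. Hence the remainder $s=t-\sum_i\theta_i\tau(i)$ is either $0$ or a positive multiple of a point of $\Gamma(W)$. Moreover,

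$$t^\top Dt-s^\top Ds=(t+s)^\top D(t-s)=\sum_i\theta_i\,(t+s)^\top D\tau(i)\ge0. \tag{2}$$

This proves (a). It also proves (b), because $s=0$ gives $\sum_i\theta_i=1$ and $t\in\operatorname{conv}W$. $\square$

**Lemma 3.** *For every finite set $W\subset T$, we have $\Gamma(W)\subset\Omega(W)$.*

**Proof.** Let $W\neq\emptyset$ and $t\in\Gamma(W)$. The linear function $\ell(u):=\sum_{k:\,t_k=0}u_k$ is at least $\sigma(W)$ on $W$, and hence on $\operatorname{conv}W$. It remains to note that $\|t-u\|_1\ge\ell(u)$. $\square$

**Theorem 1** ([9, Theorem 1]). *Let $W\subset T$ be finite and non-empty.*

*(i) If $X\ne\emptyset$ and $W\subset T_{im}(X)$, then $X=\mathcal X(W)$.*

*(ii) If $W\subset T_{im}(\mathcal Z)$, then $\mathcal Z=\mathcal Z(W)$.*

**Proof.** Take $D=\mathcal A(x)$ in (i) and $D=\mathcal B(z)$ in (ii). Lemma 1 gives $X\subset\mathcal X(W)$ and $\mathcal Z\subset\mathcal Z(W)$. Lemmas 3 and 2(a) give the opposite inclusions. $\square$

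**Remark 1.** The radius $\sigma(W)$ can be doubled. In the proof of Lemma 3, the equality $\mathbf e^\top t=\mathbf e^\top u$ gives $\sum_{k:\,t_k>0}(t_k-u_k)=\ell(u)$, so that $\|t-u\|_1\ge2\ell(u)\ge2\sigma(W)$.

The factor $2$ is the best possible. Take $p=2$, $n=1$, $t^\top\mathcal A(x)t=x(t_1-t_2)^2$, and $W=\{(\tfrac12,\tfrac12)^\top\}$. Then $X=[0,\infty)$. With a radius larger than $2\sigma(W)=1$, the set $\Omega(W)$ would be empty and $\mathcal X(W)$ would be $\mathbb R$.

## 3. Properties of Finite Sets of Immobile Indices

From now on, $X$ may be empty. For a finite set $W\subset T$, possibly empty, and $\tau\in W$, put

$$\begin{aligned}
C(W)&:=\{z:\ y_0\ge0,\ \ \mathcal B(z)\tau\ge0\ \forall\tau\in W\},\\
L_W(\tau)&:=\{k\in P:\ e_k^\top\mathcal B(z)\tau=0\ \ \forall z\in C(W)\}.
\end{aligned}$$

We call $W$ *admissible* if $\mathcal Z\subset C(W)$ and $\tau^\top\mathcal B(z)\tau=0$ for all $\tau\in W$ and $z\in C(W)$. The empty set is admissible. On $C(W)$, the expression $\tau^\top\mathcal B(z)\tau=\sum_k\tau_k\,e_k^\top\mathcal B(z)\tau$ is a sum of non-negative terms. Hence every admissible set satisfies

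$$W\subset T_{im}(\mathcal Z),\qquad P_+(\tau)\subset L_W(\tau)\quad\forall\tau\in W. \tag{3}$$

We call $W$ *terminal* if

$$\exists\,\bar z\in C(W)\ \text{ such that }\ t^\top\mathcal B(\bar z)t>0\quad\forall t\in\Gamma(W). \tag{4}$$

Since $\Gamma(W)\subset\Omega(W)\subset T\setminus\operatorname{conv}W$, Lemma 2(b) shows that (4) *is equivalent to the same condition with $\Omega(W)$ in place of $\Gamma(W)$*.

Finally, a *certificate* for $W$ is an identity

$$\sum_{t\in V}\gamma_t\,t^\top\mathcal B(z)t+\sum_{\tau\in W}\lambda(\tau)^\top\mathcal B(z)\tau=\eta\,y_0\qquad\forall z\in\mathbb R^{n+1}, \tag{5}$$

where $V\subset\Gamma(W)$ is finite and non-empty, $\gamma_t>0$, $\eta\le0$, and the vectors $\lambda(\tau)\in\mathbb R^p$ satisfy $\lambda_k(\tau)\ge0$ for $k\notin L_W(\tau)$.

We use three standard facts about $\mathbb R^d$ [13]. The convex hull of a compact set is compact. A finitely generated convex cone is closed. If a non-empty closed convex set does not contain the origin, then some linear function is bounded below on it by a positive constant.

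**Proposition 1.** *A finite set $W\subset T$ that is not terminal has a certificate in which all $\lambda(\tau)\ge0$.*

**Proof.** The set $\Gamma(W)$ is non-empty, since otherwise (4) would hold with $\bar z=0$. In the space of linear functions of $z$, let $K$ be the convex hull of the functions $t^\top\mathcal B(z)t$, $t\in\Gamma(W)$. Let $G$ be the convex cone generated by $y_0$ and the functions $e_k^\top\mathcal B(z)\tau$, $k\in P$, $\tau\in W$. As $K$ is compact and $G$ is closed, the convex set $K+G$ is closed.

Suppose that $0\notin K+G$. Then there are $\bar z$ and $\mu>0$ with $f(\bar z)+g(\bar z)\ge\mu$ for all $f\in K$ and $g\in G$. Since $G$ is a cone, $g(\bar z)\ge0$ for all $g\in G$, that is, $\bar z\in C(W)$. Taking $g=0$ gives (4), a contradiction.

Hence $f+g=0$ for some $f\in K$ and $g\in G$. Written out, this is (5). $\square$

**Remark 2.** The bounds on $|V|$ stated in [9] play no role below, but they are easily recovered. Subtract from $f$ the largest multiple of $y_0$ that keeps it in $K$, and add this multiple to $g$. Then $f$ lies on the boundary of $K$, and Carathéodory's theorem in a supporting hyperplane gives $|V|\le n+1$.

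**Proposition 2.** *Let $W$ be admissible and have a certificate (5). If $\eta<0$, then $X=\emptyset$. If $\eta=0$, then $W\cup V$ is admissible.*

**Proof.** The second sum in (5) is non-negative on $C(W)$, so

$$\sum_{t\in V}\gamma_t\,t^\top\mathcal B(z)t\le\eta\,y_0\qquad\forall z\in C(W). \tag{6}$$

For $z\in\mathcal Z\subset C(W)$, all terms on the left are non-negative. If $\eta<0$, it follows that $\mathcal Z$ contains no point $(x,1)$.

Let $\eta=0$. For $z\in\mathcal Z$, the terms on the left of (6) must vanish, and Lemma 1 gives $z\in C(W\cup V)$. For any $z\in C(W\cup V)\subset C(W)$, these terms are again non-negative, because $\mathcal B(z)t\ge0$ for $t\in V$, and so again they vanish. $\square$

**Proposition 3.** *Let $W$ be terminal, and suppose that $C(W)$ contains a point with $y_0=1$. Then there is $\bar x\in X$ such that*

$$t^\top\mathcal A(\bar x)t>0\ \ \forall t\in T\setminus\operatorname{conv}W,\qquad e_k^\top\mathcal A(\bar x)\tau>0\ \ \forall\tau\in W,\ \forall k\notin L_W(\tau). \tag{7}$$

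**Proof.** Each of the finitely many functions $y_0$ and $e_k^\top\mathcal B(z)\tau$, $\tau\in W$, $k\notin L_W(\tau)$, is non-negative on the cone $C(W)$ and positive at some point of it. The sum $z^*$ of these points makes all of them positive.

Take $\bar z$ from (4). As $\Gamma(W)$ is compact, $\bar z+\varepsilon z^*$ also satisfies (4) for small $\varepsilon>0$. Dividing this vector by its last coordinate, we obtain a point $(\bar x,1)\in C(W)$ that satisfies (4) and the second part of (7). Lemma 2 gives $\bar x\in X$ and the first part of (7). $\square$

## 4. Justification of the Regularization Algorithms

### 4.1. A Common Scheme

Put $W_0:=\emptyset$.

**Iteration # $m$, $m\ge0$.** If $W_m$ is terminal, put $W:=W_m$ and go to the *Final step*. Otherwise, take any certificate (5) for $W_m$; one exists by Proposition 1. If $\eta<0$, STOP and report $X=\emptyset$. If $\eta=0$, put $W_{m+1}:=W_m\cup V$ and begin the next iteration.

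**Final step.** If the linear system $\mathcal A(x)\tau\ge0$, $\tau\in W$, has no solution, report $X=\emptyset$. Otherwise, return $W$ and the problem

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in\Omega(W),\qquad\mathcal A(x)\tau\ge0\ \ \forall\tau\in W. \tag{8}$$

By Proposition 2 and induction, every set $W_m$ is admissible.

### 4.2. The Algorithms RLCoP-1, RLCoP-2, and RLCoP-3

At iteration $m$, the algorithm RLCoP-1 of [9] asks whether some $z\in C(W_m)$ and $\mu>0$ satisfy $t^\top\mathcal B(z)t\ge\mu$ on the compact set $\Omega(W_m)$. By the observation following (4), this is the question of whether $W_m$ is terminal. If the answer is negative, the algorithm uses data that satisfy conditions (28)–(31) of [9]. These data form a certificate with $\lambda(\tau)\ge0$. In particular, the *support condition* [9, (31)] says exactly that $V\subset\Gamma(W_m)$.

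The algorithms RLCoP-2 and RLCoP-3 impose the equalities $e_k^\top\mathcal B(z)\tau=0$ for $k\in P_+(\tau)$ and for $k\in L_{W_m}(\tau)$, respectively, and allow the corresponding multipliers $\lambda_k(\tau)$ to have either sign. By (3), these equalities already hold on $C(W_m)$, and such multipliers are permitted in (5). Inductively, every run of any of the three algorithms is therefore a run of the scheme.

**Remark 3.** The support condition is written out in [9] only for RLCoP-1. We take it to be part of the two modifications as well, since without it none of the three algorithms need terminate. Indeed, let $p=2$, let all $A_j$ be zero, and put $t(m):=(2^{-m},1-2^{-m})^\top$ and $W_m:=\{t(1),\dots,t(m)\}$. The distance from $t(m+1)$ to $\operatorname{conv}W_m$ equals $2^{-m}=\sigma(W_m)$. Thus $t(m+1)\in\Omega(W_m)$, and the identity in (5) holds with $V=\{t(m+1)\}$ and $\eta=0$ for every $m$.

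### 4.3. Termination, Regularity, and the Minimal Face

A *face* of $\mathcal{COP}^p$ is a convex subcone that contains two copositive matrices whenever it contains their sum. For $X\ne\emptyset$, let $\mathbf F_{min}$ be the smallest face containing $\{\mathcal A(x):x\in X\}$.

The next theorem collects the conclusions of [9, Section 4.1], [9, Proposition 6], and [9, Lemma 2].

**Theorem 2.** *For any problem (1), every run of the scheme in Section 4.1 ends at an iteration with number $m\le2^p-1$. It reports $X=\emptyset$ if and only if $X$ is empty. Otherwise, the returned set $W$ has the following properties.*

*(i) Problem (8) has the feasible set $X$, and some $\bar x\in X$ satisfies $t^\top\mathcal A(\bar x)t>0$ for all $t\in\Omega(W)$.*

*(ii) $\operatorname{conv}T_{im}(X)=\operatorname{conv}W$. In particular, $W$ contains all vertices of $\operatorname{conv}T_{im}(X)$.*

*(iii) $\mathbf F_{min}$ coincides with*

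$$\mathcal F:=\{D\in\mathcal{COP}^p:\ e_k^\top D\tau=0\ \ \forall\tau\in W,\ \forall k\in L_W(\tau)\}.$$

**Proof.** A point of $\Gamma(W_m)$ has a support different from that of every element of $W_m$. So each passage to the next iteration adds a new support, and there are only $2^p-1$ possible supports.

Suppose that $X\ne\emptyset$. Then $\eta<0$ is excluded by Proposition 2, and the system in the final step is solvable because $\mathcal Z\subset C(W)$. Hence a report that $X=\emptyset$ is always correct. If no such report is made, Proposition 3 provides $\bar x\in X$ satisfying (7). By (3), we then have $W\subset T_{im}(\mathcal Z)\subset T_{im}(X)$.

(i) This follows from Theorem 1 and (7). If $W=\emptyset$, problem (8) is (1) itself, and $\bar x$ is a Slater point.

(ii) By (7), we have $W\subset T_{im}(X)\subset\operatorname{conv}W$.

(iii) The convex cone $\mathcal F$ contains $\mathcal A(x)$ for every $x\in X$, since $(x,1)\in C(W)$. Let $D_1,D_2\in\mathcal{COP}^p$ with $D_1+D_2\in\mathcal F$, and let $\tau\in W$. By (3), $\tau^\top(D_1+D_2)\tau=0$. Therefore $\tau^\top D_i\tau=0$ for $i=1,2$, and Lemma 1 gives $D_i\tau\ge0$. The entries of $D_1\tau$ and $D_2\tau$ indexed by $L_W(\tau)$ add up to zero, so they vanish. Thus $\mathcal F$ is a face, and $\mathbf F_{min}\subset\mathcal F$.

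Conversely, let $D\in\mathcal F$ and $D':=\mathcal A(\bar x)-\varepsilon D$. For small $\varepsilon>0$, (7) and the compactness of $\Gamma(W)$ give $t^\top D't>0$ on $\Gamma(W)$. For such $\varepsilon$ we may also assume that $D'\tau\ge0$ for all $\tau\in W$, because the entries indexed by $L_W(\tau)$ are zero and the others are positive by (7). By Lemma 2(a), $D'$ is copositive. Since $D'+\varepsilon D=\mathcal A(\bar x)\in\mathbf F_{min}$, we conclude that $D\in\mathbf F_{min}$. $\square$

We finish with a comparison of the proofs.

- For Theorem 1, identity (2) replaces the global minimizer, the feasible line, and the stationarity condition of [7]. The equality case of the distance estimate, treated separately there, does not arise.
- For termination, [9] first obtains multipliers over $\Omega(W_m)$ from optimality conditions of semi-infinite programming and then modifies them by the procedure DAM of [6]. Separation over $\Gamma(W_m)$ gives multipliers that already satisfy the support condition.
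- For the vertices and the minimal face, the appendix of [9] relies on several results of [7], including the existence of a minimally active element and an earlier description of $\mathbf F_{min}$. Here both statements follow from (7) and Lemmas 1 and 2.

## 5. Conclusions

If $D\tau\ge0$, then subtracting a non-negative multiple of $\tau$ within the non-negative orthant cannot increase the quadratic form of $D$. One pass of such subtractions proves the representation theorem of Kostyukova and Tchemisova at full strength, and even with twice the original radius. With one separation argument, it also justifies their three algorithms under the support condition. As in [9], the auxiliary problems are assumed to be solved exactly, and we make no claim about the cost of solving them.
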